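# On the Correction of Parallel Decoding Errors to All Orders in Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models update many coordinates per network evaluation, at the price of ignoring the dependence between simultaneous updates. We show that injected stochasticity can cancel this parallel decoding error *to every order*. For masking and uniform corruption and for every $m$, we construct a training-free reverse step of size $h$ with error $O(Dh^m)$ in dimension $D$. Its number of score evaluations is independent of $D$ and $h$. The assumption is that each coordinate has bounded total interaction with the others. The interaction graph may be unknown and of unbounded degree. For every $\gamma>0$, such distributions can therefore be sampled to total variation error $\varepsilon$ with $O((D/\varepsilon)^\gamma)$ evaluations. In contrast, random remasking needs $\Omega(\sqrt D)$ evaluations on this class under every schedule. Our procedure, *Probe-Corrected Sampling* (PCS), corrupts a few random coordinates, measures the response of the network, and undoes the corruption. The guarantees are asymptotic, and the constants grow quickly with the order.

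## 1 Introduction

The appeal of discrete diffusion [1, 2, 3] is that a sequence of length $D$ might be generated with a number of function evaluations (NFE) far below $D$. The obstacle is parallel decoding error. Coordinates updated in the same step are drawn independently, which biases the sample even when the network is exact.

Yuan, Jeong and Aghazadeh [4] study whether stochasticity corrects sampling errors. They prove that redundant transitions contract accumulated error, and they exploit this with a churn and restart sampler. In their high-dimensional bound, however, every step contributes a new parallel decoding error. In their language experiments, added stochasticity brings little benefit. They suggest that correcting this error may require transitions that couple different dimensions.

In this work, we show that for distributions with bounded interactions, stochasticity within each dimension is enough, provided that it is used to *measure* the error. The leading error of a parallel step is a sum over small connected groups of coordinates. A constant number of evaluations at randomly corrupted inputs lets every coordinate estimate its share of this sum, without learning which coordinates it interacts with. Each coordinate then adjusts its own jump probability. The noise in these estimates creates new errors, but they are of higher order and can be cancelled in the same way.

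Our contributions are as follows:

- We construct reverse steps of arbitrary order with a dimension-free number of evaluations (Theorem 3.2). To our knowledge, earlier solvers of this kind reach second order [6].
- We deduce that $(D/\varepsilon)^{o(1)}$ evaluations suffice for masking and uniform diffusion. Under a log-Sobolev inequality, a restart sampler achieves the same bound using only the score of the clean data (Theorem 3.3).
- We show that model error at the queried inputs is amplified only subpolynomially (Theorem 3.4), and that random remasking schedules need $\Omega(\sqrt D)$ evaluations (Lemma 3.1).

## 2 Background

**Corruption processes.** Let $p_0$ have full support on $[S]^D$. For uniform diffusion, the alphabet is $\Sigma=[S]$, the stationary law $\pi$ is uniform, and $o$ is any fixed symbol. For masking diffusion, $\Sigma=[S]\cup\{o\}$, where $o$ is the mask, and $\pi=\delta_o$. The kernel $N_h$ independently replaces each coordinate, with probability $h$, by a draw from $\pi$. The time marginals are $p_t=p_0N_{1-\alpha_t}$ with $\alpha_t=e^{-t}$.

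We write each marginal as
$$p(x)\propto\rho^{|x|}e^{F(x)},\qquad |x|=\#\{i:x_i\ne o\}.\tag{1}$$
For uniform diffusion, $\rho=1$ and $F=\log p_t$. For masking diffusion, $\rho=\alpha_t/(1-\alpha_t)$ and $F$ is the time-independent function
$$F^{\rm mask}(x)=\log\Pr_{X\sim p_0}(X_i=x_i\text{ whenever }x_i\neq o).$$

**Score evaluations.** Let $x^{i\to a}$ be $x$ with coordinate $i$ set to $a$. One evaluation at $x$ returns the score $s(x)_{i,a}=p(x^{i\to a})/p(x)$ for all $a$ and all $i$ with $\pi(x_i)>0$. Equivalently, it returns
$$\partial_{i,a}F(x)=F(x^{i\to a})-F(x).$$
For masking, these are the usual denoiser log-probabilities at the masked positions. The Euler step independently moves each coordinate $i$ to $a\ne x_i$ with probability $h\pi(x_i)s(x)_{i,a}$. We count all evaluations, including those that could run concurrently.

**Bounded interactions.** For $\kappa>0$, we use the standard interaction norm
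$$\|F\|_\kappa=\min\Big\{\max_i\sum_{A\ni i}e^{\kappa|A|}\|\phi_A\|_\infty\ :\ F(x)=\sum_{A\subseteq[D]}\phi_A(x_A)\Big\}.$$
Our assumption is $\|F\|_\kappa\le\Lambda$ for some constants $\kappa>0$ and $\Lambda<\infty$. It implies $|\partial_{i,a}F|\le2\Lambda$. The constant $\Lambda$ need not be small. The sampler knows $\kappa$ and $\Lambda$, but not the functions $\phi_A$.

## 3 Correcting Parallel Decoding Errors

### 3.1 Main Results

We first record why remasking alone is slow. A *random remasking sampler* starts fully masked and ends fully revealed. In each step, it evaluates the exact denoiser at the current state, draws some masked coordinates independently from it, and remasks some coordinates. The masking histories of the coordinates are i.i.d. and independent of the drawn values. This covers the time-dependent schedules of ReMDM [5], as well as churn and restart with first-order steps.

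**Lemma 3.1 (Limit of Random Remasking).** *For every even $D$, there is a binary $p_0$ with $\|F^{\rm mask}\|_1\le8$ on which every random remasking sampler with $R$ steps has total variation error at least $1-2e^{-D/(64R^2)}$.*

The reason is elementary: two dependent coordinates receive their final values in the same step with probability at least $1/R$. Our main result removes this error.

**Theorem 3.2 (Correction to All Orders).** *Fix a corruption process and $S,\kappa,\Lambda,m$. There are constants $Q,C,h_0>0$ and a randomized reverse step $K_h$ with the following property. Let $D\ge1$ and $0<h\le h_0$, and let $p$ have the form (1) with $\|F\|_\kappa\le\Lambda$ and $0<\rho\le1$, where $\rho=1$ for uniform corruption. Then $K_h$ uses at most $Q$ evaluations of the score of $p$ and $O(D)$ further operations, and*
$$\max_{y\in\Sigma^D}\left|\log\frac{(pN_hK_h)(y)}{p(y)}\right|\le CDh^m.\tag{2}$$

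The bound holds for every sequence $y$, so it also bounds total variation and both directions of KL divergence. The step can transport one time marginal to the next. It can also follow a forward step $N_h$ to form an almost unbiased restart.

For the second use, say that $p$ satisfies a log-Sobolev inequality (LSI) with constant $L$ if $\mathrm{Ent}_pf\le L\,\mathcal E_p(\sqrt f)$ for all $f\ge0$, where
$$\mathrm{Ent}_pf=\mathbb E_p\Big[f\log\frac f{\mathbb E_pf}\Big],\qquad \mathcal E_p(g)=\frac1S\,\mathbb E_{x\sim p}\sum_{i,a}\big(g(x^{i\to a})-g(x)\big)^2.$$

**Theorem 3.3 (Subpolynomial Sampling).** *Fix $S,\kappa,\Lambda,L$ and $\gamma>0$. Assume one of the following.*

- *(a) Masking diffusion: $\|F^{\rm mask}\|_\kappa\le\Lambda$.*
- *(b) Uniform diffusion: $\|\log p_t\|_\kappa\le\Lambda$ for all $t\ge0$.*
- *(c) Restarting: $\|\log p_0\|_\kappa\le\Lambda$, the law $p_0$ satisfies an LSI with constant $L$, and only the uniform-diffusion score at $t=0$ is available.*

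*Then for all $D$ and $\varepsilon\in(0,1)$, PCS outputs a sample within total variation distance $\varepsilon$ of $p_0$ after at most $C(D/\varepsilon)^\gamma$ evaluations. The constant $C$ depends only on the fixed parameters.*

The optimal exponent of the dimension is thus zero on each of these classes. Part (c) makes no assumption on the noised marginals. It combines the two roles of stochasticity: forward noise contracts old errors, as in [4], and probing prevents new ones.

**Theorem 3.4 (Stability Under Model Error).** *Run the sampler of Theorem 3.3 with a learned score $s^\theta$, clipping the estimates of $\partial F$ to $[-2\Lambda,2\Lambda]$. Suppose that each input $X$ queried in the exact-score run satisfies*
$$\mathbb E\sum_{i,a}\big(\log s^\theta(X)_{i,a}-\log s(X)_{i,a}\big)^2\le\delta^2.$$
*Then the total variation error is at most $\varepsilon+C(D/\varepsilon)^{\gamma/2}\delta$.*

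### 3.2 Examples

The assumptions hold for the following families, as verified in Appendix A.5.

**High-temperature models.** If $\|\log p_0\|_2\le1/16$, then (a) and (b) hold. This allows arbitrary graphs, long-range couplings and many-body terms.

**Markov chains in unknown order.** Condition (a) holds for a stationary chain with a fixed positive transition matrix, after any unknown permutation of the coordinates.

**Rapidly mixing spin systems.** Condition (c) holds under bounded interactions and approximate tensorization of entropy. This includes Ising models on bounded-degree graphs at any fixed temperature in the interior of the tree-uniqueness region [24].

## 4 Probe-Corrected Sampling (PCS)

PCS has three ingredients. *Diagrams* describe the error, *probes* estimate diagrams, and a corrected Euler step cancels the error.

**Diagrams.** Let $F$ be a function on $\Sigma^n$. For nonempty $E\subseteq[n]$ and $b\in(\Sigma\setminus\{o\})^E$, define
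$$u_{E,b}=\exp\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}F(b\text{ on }E',\ o\text{ elsewhere}).$$
A *diagram* on $[n]$ is a finite product $H$ of factors $u_{E,b}^{\pm1}-1$ whose sets $E$ form a connected hypergraph on $[n]$. Factors may repeat. For $n=1$, the empty product is allowed.

Relabel the vertices $2,\dots,n$ so that each $c\ge2$ shares a factor with a smaller vertex. Fix one such factor and call it the *link* of $c$. The smallest vertex of a factor is its *owner*. The owner of the link of $c$ is the *parent* of $c$. This defines a tree rooted at $1$.

**Probing.** A probe is specified by a diagram $H$, symbols $z_1=o$ and $z_2,\dots,z_n\in\Sigma$, and a large constant $B$. Let $x\in\Sigma^D$ be the current state and put $\eta=\sqrt h$.

Each coordinate independently draws a color. Each of the colors $2,\dots,n$ has probability $\eta$, and color $1$ has the remaining probability. Let $V_c$ be the set of coordinates with color $c$. Let $\bar x$ be $x$ with every coordinate outside $V_1$ set to $o$.

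We process the colors in the order $c=n,\dots,1$, assigning a sign $\sigma_j$ to each coordinate of color at least $2$. Consider a factor $u_{E,b}^{\pm1}-1$ owned by $c$. For $j\in V_c$ and subsets $T_d\subseteq V_d$, $d\in E\setminus\{c\}$, define
$$v_j(T)=\exp\Big(\pm\!\!\sum_{E'\subseteq E\setminus\{c\}}\!\!(-1)^{|E|-1-|E'|}\,\partial_{j,b_c}F\big(\bar x\text{ with }T_d\text{ set to }b_d\text{ for }d\in E'\big)\Big)-1.$$
Let $E^*$ be the set of vertices whose link is this factor. For $\tau\in\{\pm1\}^{E^*}$, let $T^\tau_d=\{j'\in V_d:\sigma_{j'}=\tau_d\}$ if $d\in E^*$, and $T^\tau_d=V_d$ otherwise. Each $j\in V_c$ computes
$$W_j=\mathbf 1\{x_j=z_c\}\prod_{\text{factors owned by }c}\ \sum_{\tau\in\{\pm1\}^{E^*}}\Big(\prod_{d\in E^*}\tau_d\Big)v_j(T^\tau).\tag{3}$$
If $c\ge2$, it then independently draws $\sigma_j=\pm1$ with probability $\frac12(1\pm W_j/B)$. The probe outputs $g_i=B^{n-1}W_i$ for $i\in V_1$, and $g_i=0$ otherwise.

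The queried inputs do not depend on $j$, so the number of evaluations depends only on $H$. Scores are read only at coordinates holding $o$, so a masked denoiser suffices. The state $x$ is left unchanged.

**The corrected step.** The step $K_h$ runs a fixed finite list of independent probes, with outputs $g^{(r)}$. It then independently moves each coordinate $i$ to $a\ne x_i$ with probability
$$k_i(a)=\eta^2\pi(x_i)\,s(x)_{i,a}\,(1+\Gamma_{i,a}),\qquad \Gamma_{i,a}=\sum_r\eta^{\ell_r-1}c_{r,a}\,g_i^{(r)}.\tag{4}$$
Here each $\ell_r\ge2$ is an integer and each $c_{r,a}$ is a polynomial in $\rho$. Every random choice is made by one coordinate from its own network outputs.

**Choosing the coefficients.** The list of probes plays the role of a Runge–Kutta tableau. Appendix A.2 constructs it by a finite symbolic computation on systems with at most $2m$ coordinates. It does not depend on $D$, $h$ or $F$.

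## 5 Related Work

**Accelerating Discrete Diffusion Inference.** Ren et al. [6] give second-order solvers, related to the weak trapezoidal method for jump processes [7]. Information-theoretic analyses bound the NFE by the total or dual total correlation [8, 9, 10, 11]. Both quantities are already of order $D$ for the independent pairs of Lemma 3.1. Without structural assumptions, there are polynomial lower bounds for approximate score oracles [11].

Known structure permits very fast schedules, for example for Markov chains in known order [12]. Liu and Yin [13] simulate single-site dynamics in few parallel rounds, but they evaluate different sites at different configurations, so one round is not one network evaluation. Kawata, Hayakawa and Suzuki [14] use counterfactual probes for parallel unmasking under a hidden forest structure. PCS also evaluates counterfactual inputs, but it assumes no sparsity and recovers no graph.

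**Error Correction in Diffusion Models.** Our starting point is [4]. Remasking samplers are developed in [5], and Lou et al. [15] bound and reduce the bias of parallel remasking using estimated influences. In continuous spaces, subpolynomial gradient complexity was recently proved for well-conditioned log-concave targets [16] and extended to log-Sobolev targets [17]. Theorem 3.3(c) is a discrete counterpart, and its proof does not use those results. Its contraction step follows the analysis of the proximal sampler in [18].

**Proof Techniques.** Modifying a scheme recursively to cancel its stationary bias is the method of modified equations [19]. Isolating small subgraphs with random colors is color coding [20]. Controlling a polynomial through a zero-free disc and connected local coefficients is due to Barvinok [21] and to Patel and Regts [22]. Lemma A.5 is a standard low-activity estimate in the style of Dobrushin [23]. The new ingredients are the probes and the ordering of error terms that lets probes cancel their own noise.

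## 6 Conclusion

We showed that parallel decoding error can be cancelled to every order using only coordinate-wise randomness. For distributions with bounded interactions, this makes the number of evaluations smaller than any power of the dimension.

The result has three limitations. The constants grow quickly with the order and the alphabet size, so we do not claim a practical sampler. The assumptions exclude hard constraints. Finally, Theorem 3.4 requires accuracy at the probed inputs, which a small training loss alone does not guarantee. Whether polylogarithmically many evaluations suffice remains open.

## A Theoretical Results

Sections A.1 and A.2 are algebraic. There, $F$ is any real function and probabilities are treated as signed weights that sum to one. Section A.3 chooses the constants so that the weights are genuine probabilities.

### A.1 Diagrams and Probes

By Möbius inversion, the $u_{E,b}$ are free positive coordinates for functions on $\Sigma^n$ modulo constants. Each ratio $e^{F(z)-F(z')}$ is a Laurent monomial in them.

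Say that $F$ *splits* if it is a sum of two functions on the two parts of a nontrivial partition of $[n]$. Equivalently, $u_{E,b}=1$ whenever $E$ meets both parts. Let $\mathcal R_n$ be the ring of Laurent polynomials in the $u_{E,b}$ with coefficients in $\mathbb R[\rho]$, where $\rho=1$ for uniform corruption. Let $\mathcal I_n$ be the ideal of elements that vanish whenever $F$ splits.

**Lemma A.1 (Connected Expansion).** *Every element of $\mathcal I_n$ is an $\mathbb R[\rho]$-linear combination of diagrams.*

*Proof.* Write $P\in\mathcal I_n$ as a combination of products of factors $u^{\pm1}_{E,b}-1$. For a partition $\xi$ of $[n]$, let $P_\xi$ collect the products whose hypergraph has components $\xi$. Set $u_{E,b}=1$ for every $E$ not contained in a block of $\xi$. This turns $P$ into the sum of $P_{\xi'}$ over all refinements $\xi'$ of $\xi$, including $\xi$ itself.

If $\xi$ has at least two blocks, this sum is zero. Induction from the finest partition gives $P_\xi=0$ for all such $\xi$. Only connected products remain. ∎

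**Lemma A.2 (Errors Are Divergences).** *Let $\Psi(y)\in\mathcal I_n$ for $y\in\Sigma^n$, with $\sum_yp(y)\Psi(y)=0$. There are $J_i(y)\in\mathcal I_n$, defined for $y_i\ne o$, such that*
$$\sum_{i:\,y_i\ne o}J_i(y)-\sum_{i:\,y_i=o}\ \sum_{a\ne o}s(y)_{i,a}J_i(y^{i\to a})=-\Psi(y).\tag{5}$$
*If $\Psi$ is invariant under simultaneously relabeling the coordinates of $y$ and $F$, then $J$ can be chosen equivariant.*

*Proof.* If $i$ is the last index with $y_i\neq o$, put
$$J_i(y)=-\sum_{z:\ z_{1:i}=y_{1:i}}\frac{p(z)}{p(y)}\Psi(z).$$
Otherwise put $J_i(y)=0$. Every $z$ in the sum has $|z|\ge|y|$. Hence no negative power of $\rho$ occurs, and $J_i(y)\in\mathcal I_n$.

Multiply (5) by $p(y)$ and suppose $y\ne o^n$. The first sum is $-\sum_zp(z)\Psi(z)$ over the displayed set. The second is the same sum without $z=y$, grouped by the first entry after $i$ that differs from $o$. This gives (5). At $y=o^n$, the same grouping and $\sum_zp(z)\Psi(z)=0$ give (5). For equivariance, average over the $n!$ orderings of the coordinates. ∎

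**Lemma A.3 (Probe Expectations).** *Condition on the colors of a probe.*

1. *If $V_d=\emptyset$ for some $d\ge2$, then $\mathbb Eg_i=0$ for all $i$.*
2. *If $D=n$ and $V_c=\{c\}$ for all $c$, then $\mathbb Eg_1=\mathbf 1\{x=z\}H$.*

*Proof.* By (3), reversing all signs in one color class negates $W_j$ for every $j$ in the parent class and changes no other $W_j$. For part 1, reverse the signs in the empty class $V_d$ and in all its ancestor classes other than $V_1$. Every product $\sigma_jW_j$ is unchanged, so this map preserves weights. It negates $g_i$.

For part 2, $g_1=0$ unless $x_1=o$, in which case $\bar x=o^n$. If some $T_d$ is empty, the alternating sum cancels and $v_c(T)=0$. Otherwise $v_c(T)=u_{E,b}^{\pm1}-1$. Thus $W_c$ is $\mathbf 1\{x_c=z_c\}$ times the factors owned by $c$ times the signs of its children. Disjoint subtrees are independent, and $\mathbb E\sigma_d=\mathbb EW_d/B$. Induction from the leaves proves the claim. ∎

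### A.2 Order Conditions

Give each coordinate its own parameter $\eta_i$. It is corrupted with probability $\eta_i^2$, draws each color $c\geq2$ with probability $\eta_i$, and uses $\eta_i$ in (4). Then
$$Z_y(\eta_1,\dots,\eta_D)=\frac{(pNK)(y)}{p(y)}$$
is a polynomial with constant term $1$.

The *support* of a monomial is the set of indices of its variables. Its *excess* is its degree minus the size of its support. For nonempty $V$, let $\Psi_V^\ell(y)$ be the sum of the coefficients of the monomials with support $V$ and excess $\ell$. Every step of the form (4) has the following properties.

- **Restriction.** Setting $\eta_j=0$ freezes coordinate $j$ at $y_j$ in every state and query. So $\Psi_V^\ell(y)$ equals the corresponding quantity for the system on $V$ with energy $F(\cdot,y_{V^c})$.
- **Polynomiality.** For $D=n$, the coefficients of $Z_y$ lie in $\mathcal R_n$ and respect relabeling. Indeed, all weights are polynomials in $\rho$ and the ratios $e^{F(z)-F(z')}$, apart from the ratio $p(w)/p(y)$ for the state $w$ before corruption. Under masking, this ratio contributes $\rho^{-1}$ only where $w_i=o\ne y_i$. Such a coordinate must jump, which contributes a factor $\rho$.
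- **Factorization.** If $F$ splits, the two parts evolve independently, and $Z_y$ is the product of their polynomials.
- **Conservation.** Since $\sum_yp(y)Z_y=1$, we have $\sum_yp(y)\Psi_V^\ell(y)=0$.

**Lemma A.4 (Solving the Order Conditions).** *For every $M\ge2$, there is a step of the form (4) such that $\Psi_V^\ell=0$ whenever $1\le|V|\le M$ and $0\le\ell\le M$, for all $D$, $F$ and $\rho$. The constant $B$ of each probe can be prescribed as any positive function of its diagram.*

*Proof.* We cancel the pairs $(\ell,n)$, where $n=|V|$, in lexicographic order. Ordering by excess is essential, because the noise of a probe can create terms of lower total degree than the term it cancels.

**Step 1: The Euler step.** With no probes, $Z_y$ is a polynomial in the $\eta_i^2$. The only nonconstant monomials of excess at most $1$ are therefore the $\eta_i^2$. The forward step contributes
$$\sum_{a\ne y_i}\Big(\pi(y_i)\frac{p(y^{i\to a})}{p(y)}-\pi(a)\Big)$$
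to the coefficient of $\eta_i^2$, and the Euler step contributes its negative. This settles $\ell\le1$.

**Step 2: The next error is connected.** Let $\ell\ge2$, and suppose that all pairs before $(\ell,n)$ have been cancelled. Consider $\Psi=\Psi^\ell_{[n]}$ on a system with $n$ coordinates. If $F$ splits over $U$ and $U^c$, factorization gives
$$\Psi=\sum_{\ell_1+\ell_2=\ell}\Psi^{\ell_1}_U\Psi^{\ell_2}_{U^c}=0,$$
because $(\ell_1,|U|)$ precedes $(\ell,n)$. Hence $\Psi(y)\in\mathcal I_n$. By conservation and Lemma A.2, there is an equivariant $J$ satisfying (5).

**Step 3: New probes.** For $a\ne o$ and $z=(o,z_2,\dots,z_n)$, Lemma A.1 gives a finite expansion
$$J_1(a,z_2,\dots,z_n)=\sum_Hc_{H,z,a}H.$$
Run one new probe for each pair $(H,z)$. Add $\eta_i^{\ell-1}G_{i,a}$ to $\Gamma_{i,a}$, where $G_{i,o}=0$ and otherwise
$$G_{i,a}=\frac1{\pi(o)(n-1)!}\sum_{H,z}c_{H,z,a}\,g_i^{H,z}.$$
This vanishes unless $x_i=o$.

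By Lemma A.3(1), only colorings that use all of $2,\dots,n$ outside $i$ contribute to $\mathbb EG_{i,a}(x)$. So each of its monomials contains at least $n-1$ variables other than $\eta_i$. When $D=n$, there are $(n-1)!$ such colorings with $i\in V_1$. Lemma A.3(2) and equivariance then give, for $x_i=o$,
$$\pi(o)\,\mathbb EG_{i,a}(x)=\big(1-(n-1)\eta_i\big)\Big(\prod_{j\ne i}\eta_j\Big)J_i(x^{i\to a}).\tag{6}$$

**Step 4: Their effect.** The monomials of excess greater than $\ell$ span an ideal, and we work modulo this ideal. The change in the jump kernel of coordinate $i$ is divisible by $\eta_i^{\ell+1}$. The forward and backward kernels of any coordinate $j$ differ from the identity by multiples of $\eta_j^2$, and $\eta_i^{\ell+1}\eta_j^2$ lies in the ideal.

Therefore the only surviving terms have one changed jump kernel, identity kernels at all other coordinates, and no forward noise. This gives
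$$Z_y^{\rm new}-Z_y^{\rm old}\equiv\pi(o)\sum_i\eta_i^{\ell+1}\Big[\mathbf 1\{y_i\ne o\}\,\mathbb EG_{i,y_i}(y^{i\to o})-\mathbf 1\{y_i=o\}\sum_{a\ne o}s(y)_{i,a}\,\mathbb EG_{i,a}(y)\Big].$$
Every monomial on the right has excess at least $\ell$ and support size at least $n$. All earlier pairs thus remain cancelled.

For $D=n$, equations (6) and (5) show that $\Psi^\ell_{[n]}$ changes by $-\Psi$. By restriction, the pair $(\ell,n)$ is now cancelled in every dimension. There are finitely many pairs, so the construction terminates. ∎

### A.3 A Dimension-Free Zero-Free Disc

**Lemma A.5 (Low Activity).** *Let each $\omega_i$ range over a finite set with a null state $0$. Let $U$ be complex-valued with $\|U\|_\kappa\le\Lambda'$. Suppose that complex weights satisfy $\lambda_i(0)=1$ and*
$$e^{2\Lambda'}\sum_{a\ne0}|\lambda_i(a)|\le\zeta:=\tanh(\kappa/2).$$
*Then $\sum_\omega e^{U(\omega)}\prod_i\lambda_i(\omega_i)\ne0$.*

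*Proof.* For $V\subseteq[D]$ and a configuration $\tau$ outside $V$, let
$$Z(V,\tau)=\sum_{\omega_V}e^{U(\omega_V,\tau)}\prod_{i\in V}\lambda_i(\omega_i),$$
and let $\langle\cdot\rangle_{V,\tau}$ be the normalized complex average. We show by induction on $|V|$ that $Z(V,\tau)\neq0$, and that $|\langle f\rangle_{V,\tau}|\le e^{\kappa|A\cap V|}\|f\|_\infty$ whenever $f$ depends only on $\omega_A$. Both claims are clear for $V=\emptyset$.

Take any $i\in V$, and write $U=\sum_AU_A$ with the stated norm bound. Then
$$r_a:=\frac{Z(V\setminus i,(\tau,a))}{Z(V\setminus i,(\tau,0))}=\Big\langle\exp\sum_{A\ni i}\big(U_A|_{\omega_i=a}-U_A|_{\omega_i=0}\big)\Big\rangle_{V\setminus i,(\tau,0)}.$$
Expanding the exponential and applying the induction hypothesis to each product gives $|r_a|\le e^{2\Lambda'}$. Since $r_0=1$,
$$\Big|\sum_a\lambda_i(a)r_a\Big|\ge1-\zeta,\qquad\sum_a|\lambda_i(a)r_a|\le1+\zeta.$$
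The first inequality gives $Z(V,\tau)\ne0$.

The bound on $\langle f\rangle$ is trivial if $A\cap V=\emptyset$. Otherwise choose $i\in A\cap V$ and sum over $\omega_i$. This gives
$$|\langle f\rangle_{V,\tau}|\le\frac{1+\zeta}{1-\zeta}\,e^{\kappa(|A\cap V|-1)}\|f\|_\infty=e^{\kappa|A\cap V|}\|f\|_\infty.\qquad∎$$

**Lemma A.6 (Zero-Freeness).** *Fix $S,\kappa,\Lambda$. Suppose the constant $B$ of each probe is large enough in terms of its diagram and $S,\kappa,\Lambda$. Then each step of the form (4) has an $\eta_0>0$ such that, for all $D$, $y$, $\rho\le1$ and $\|F\|_\kappa\le\Lambda$:*

1. *The step is a Markov kernel for $0<\eta\le\eta_0$.*
2. *$Z_y(\eta,\dots,\eta)\ne0$ for complex $|\eta|\le\eta_0$.*

*Proof.* **Step 1: Valid probabilities.** Choose $B$ so that $|W_j|\le B/2$ whenever all values of $\partial F$ lie in $[-2\Lambda,2\Lambda]$. On this range, $\Gamma_{i,a}=O(\eta)$. For small $\eta_0$ we thus have $|\Gamma_{i,a}|\le\frac12$ and $\sum_ak_i(a)\le\frac12$. This proves part 1.

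**Step 2: A spin system.** Fix $y$. Let $\omega_i$ record the value $w_i$ before corruption, the value $x_i$ after corruption, and the color and sign of $i$ in every probe. We take the sign to be $0$ for color $1$, and we omit transitions $w_i\to x_i\to y_i$ that the corruption process forbids. The null state has $w_i=x_i=y_i$ and all colors equal to $1$.

**Step 3: An algebra of local functions.** Put $\kappa'=\kappa/2$. For a family $f=(f_i(\omega))_{i\le D}$, define
$$\|f\|_*=2\min\Big\{\max_j\sum_i\sum_{A\supseteq\{i,j\}}e^{\kappa'(|A|-1)}\|f_{i,A}\|_\infty\ :\ f_i=\sum_{A\ni i}f_{i,A}(\omega_A)\Big\}.$$
This norm has three properties.

(i) It satisfies $\|fg\|_*\le\|f\|_*\|g\|_*$ for the product $(fg)_i=f_ig_i$. Indeed, two sets $A,A'$ containing $i$ satisfy $|A\cup A'|-1\le(|A|-1)+(|A'|-1)$. If $j\in A\cup A'$, then $j$ lies in one of the two sets. The weighted sum over the other set is at most half the corresponding norm, as one sees by taking $j=i$ in the definition. Each of the two cases contributes at most $\frac14\|f\|_*\|g\|_*$ to the sum defining $\frac12\|fg\|_*$. In particular, $\|f\|_*\le\frac12$ implies $\|\log(1+f)\|_*\le1$.

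(ii) It satisfies $\|\sum_if_i\|_{\kappa'}\le e^{\kappa'}\|f\|_*$. If each $f_i$ depends only on $\omega_i$, then $\|f\|_*\le2\max_i\|f_i\|_\infty$.

(iii) Suppose each coordinate $X_j$ of an input $X$ depends only on $\omega_j$. Then $f_i=\partial_{i,a}F(X)$ has $\|f\|_*\le8\Lambda/\kappa$. To see this, take $f_{i,A}=\partial_{i,a}\phi_A(X)$ and use $|A|e^{\kappa|A|/2}\le(2/\kappa)e^{\kappa|A|}$.

Every input queried by PCS has the form in (iii). The family $W$ in (3) is built from these families and single-coordinate functions by a fixed number of sums, products and exponentials. So $\|W\|_*$ and $\|\sigma W\|_*$ are bounded independently of $D$ and $B$. Enlarge $B$ so that $\|\sigma W/B\|_*\le\frac12$. The families $\Gamma_{\cdot,a}$ and $k_\cdot(a)$ then have norm $O(|\eta|)$.

**Step 4: The weights.** Multiplying the weights of all random choices gives $Z_y=\sum_\omega e^{U(\omega)}\prod_i\lambda_i(\omega_i)$, where
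$$\begin{aligned}U={}&F(w)-F(y)+\sum_{\text{probes}}\sum_i\log(1+\sigma_iW_i/B)\\&+\sum_{i:\,x_i\ne y_i}\big(\partial_{i,y_i}F(x)+\log(1+\Gamma_{i,y_i})\big)+\sum_{i:\,x_i=y_i}\log\Big(1-\sum_{a\neq x_i}k_i(a)\Big).\end{aligned}$$
The factor $\lambda_i$ collects the forward weight, the color weights, a factor $\frac12$ for each drawn sign, the factor $\eta^2\pi(x_i)$ if $x_i\ne y_i$, and the powers of $\rho$. The total power of $\rho$ is nonnegative, as noted in Section A.2.

Hence $\lambda_i=1+O(|\eta|)$ at the null state, and $\lambda_i=O(|\eta|)$ at each of the boundedly many other states. By Step 3, $\|U\|_{\kappa'}=O(1)$ for small $|\eta|$. These bounds are uniform in $D$, $y$, $\rho$ and $F$. Divide each $\lambda_i$ by its null value and apply Lemma A.5. ∎

### A.4 Proofs of Main Theorems

**Proof of Lemma 3.1 (Limit of Random Remasking).** Let $p_0$ consist of $D/2$ independent pairs in $\{\pm1\}^2$, each with law $\frac14(1+\frac12xx')$. Then $\|F^{\rm mask}\|_1\le(e+e^2)\log2\le8$.

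Consider the last step in which each member of a pair is drawn. If these steps differ, the later draw sees the final value of the other member, so the product has mean $\frac12$. If they coincide, both members were masked, and the mean is $0$. The two steps are i.i.d. on $[R]$, so they coincide with probability at least $1/R$.

The pairs are independent under both laws, and the means of their products differ by at least $1/(2R)$. Threshold the average product at $\frac12-\frac1{4R}$. By Hoeffding's inequality, this test errs with probability at most $e^{-D/(64R^2)}$ under each law. ∎

**Proof of Theorem 3.2 (Correction to All Orders).** Apply Lemma A.4 with $M=2m$ and with the constants $B$ of Lemma A.6. The numbers of probes and evaluations are independent of $D$ and $h$.

Let $Z(\eta)=Z_y(\eta,\dots,\eta)$. A monomial of degree at most $M$ has support size and excess at most $M$, so $Z(\eta)=1+O(\eta^{M+1})$. Each coordinate contributes a bounded degree, so $\deg Z\le C_1D$.

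By Lemma A.6, $Z(\eta)=\prod_j(1-\eta/\zeta_j)$ with all $|\zeta_j|>\eta_0$. Hence
$$\log Z(\eta)=-\sum_{r\ge1}\frac{\eta^r}r\sum_j\zeta_j^{-r},$$
and the terms with $r\le M$ vanish. For $0<\eta\le\eta_0/2$, this gives $|\log Z(\eta)|\le2C_1D(\eta/\eta_0)^{2m+1}$. Substituting $\eta=\sqrt h$ proves (2) with $h_0=\eta_0^2/4$. ∎

**Proof of Theorem 3.3 (Subpolynomial Sampling).** Choose $m$ with $(m-1)\gamma\ge6$, and put $h=c(\varepsilon/D)^{\gamma/2}$ for a small constant $c$. Let $\lambda=\log(4D/\varepsilon)$. Each sampler below takes $O(\lambda^2/h)=O((D/\varepsilon)^\gamma)$ steps. The sum of the errors (2) over these steps is $O(\lambda^2Dh^{m-1})$, which is at most $\varepsilon^2/2$ when $c$ is small enough.

**Masking diffusion.** We use $R=\lceil\log_2(4D/\varepsilon)\rceil$ rounds. A round starts with all remaining coordinates masked. It applies $K_h$ along the levels $\alpha=\frac12(1-h)^k$, from $k=\lceil h^{-1}\log(4DR/\varepsilon)\rceil$ down to $k=0$. All these levels have $\rho\le1$. The initial marginal is within $\varepsilon/(4R)$ of the fully masked state.

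After each round, we freeze the revealed coordinates and continue with the conditional law of the others. Its energy is $F^{\rm mask}$ with some arguments fixed, up to a constant. Its norm is therefore at most $\Lambda$, and the same denoiser evaluates its score.

An exact round reveals each remaining coordinate of a sample from $p_0$ with probability $\frac12$. After $R$ exact rounds, a mask remains with probability at most $\varepsilon/4$, and we fill any such masks arbitrarily. By data processing and the triangle inequality, the total error is at most $\varepsilon/4+\varepsilon/4+\varepsilon^2/2\le\varepsilon$.

**Uniform diffusion.** Start from the uniform law. Apply $K_h$ along $\alpha=(1-h)^k$, from $k=\lceil\lambda/h\rceil$ down to $0$. The initial error is at most $D\alpha\le\varepsilon/4$, and the step errors add as before.

**Restarting.** We first show that every $p_t$ satisfies an LSI with constant $L'=L+8S$.

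Let $\nu$ be a law on $[S]$, let $f\ge0$, and let $\bar f=\max f$. From $\log u\le u-1$, we get for every $b\in[S]$
$$\mathrm{Ent}_\nu f\le\mathbb E_\nu\Big[f\log\frac f{\bar f}-f+\bar f\Big]\le4\,\mathbb E_\nu\Big(\sqrt f-\sqrt{\bar f}\Big)^2\le8\sum_a\big(\sqrt{f(a)}-\sqrt{f(b)}\big)^2.\tag{7}$$
With $N=N_{1-\alpha_t}$, the chain rule for entropy gives
$$\mathrm{Ent}_{p_t}f=\mathbb E_{x\sim p_0}\mathrm{Ent}_{N(x,\cdot)}f+\mathrm{Ent}_{p_0}(Nf).$$
Since $N(x,\cdot)$ is a product measure, tensorization and (7) bound the first term by $8S\,\mathcal E_{p_t}(\sqrt f)$.

For the second term, view $N$ as additive noise on $\mathbb Z_S^D$. For any shift $v$, the triangle inequality in $L^2$ gives
$$\big(\sqrt{Nf(x+v)}-\sqrt{Nf(x)}\big)^2\le N\Big[\big(\sqrt{f(\cdot+v)}-\sqrt f\big)^2\Big](x).$$
So the LSI for $p_0$ bounds the second term by $L\,\mathcal E_{p_t}(\sqrt f)$, which proves the claim.

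Now let $q_t$ be any law evolving under the forward process, and put $f=q_t/p_t$. Using $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$, we obtain
$$-\frac d{dt}D_{\rm KL}(q_t\|p_t)=\frac1S\,\mathbb E_{p_t}\sum_{i,a}\Big[f(x)\log\frac{f(x)}{f(x^{i\to a})}-f(x)+f(x^{i\to a})\Big]\ge\frac{D_{\rm KL}(q_t\|p_t)}{L'}.$$
The kernel $N_h$ corresponds to time $-\log(1-h)\ge h$. By (2) and data processing, every law $q$ therefore satisfies
$$D_{\rm KL}(qN_hK_h\|p_0)\le D_{\rm KL}(qN_h\|p_0N_h)+CDh^m\le e^{-h/L'}D_{\rm KL}(q\|p_0)+CDh^m.$$
The uniform law has divergence at most $2\Lambda D$ from $p_0$. After $O(\lambda/h)$ iterations of $N_hK_h$, the divergence is at most $\varepsilon^2$. Pinsker's inequality completes the proof. ∎

**Proof of Theorem 3.4 (Stability Under Model Error).** Clipping does not increase the error. Given the same history, the exact and learned runs query the same inputs. They differ only in the probabilities of signs and jumps.

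By Step 1 of Lemma A.6, the log-probability of each possible outcome is a Lipschitz function of that coordinate's network outputs on $[-2\Lambda,2\Lambda]$. The Lipschitz constant is independent of $D$, $h$ and $\rho$.

If two laws have log-ratio bounded by $\beta$ in absolute value, Hoeffding's lemma bounds their KL divergence by $\beta^2/2$. Each network output enters a bounded number of choices. By the chain rule, the KL divergence between the two runs is at most $CR\delta^2$, where $R=O((D/\varepsilon)^\gamma)$ is the NFE. Apply Pinsker's inequality and Theorem 3.3. ∎

### A.5 Verification of the Examples

**High-temperature models.** Write $\log p_0=f+\text{const}$, where $f=\sum_{A\neq\emptyset}\phi_A$ and $\sum_{A\ni i}e^{2|A|}\|\phi_A\|_\infty\le1/16$. Up to constants, both $\log p_t(x)$ and $F^{\rm mask}(x)+|x|\log S$ have the form $\log\mathbb Ee^{f(w)}$. Here the $w_i$ are independent, and the law of $w_i$ depends only on $x_i$. Expand in joint cumulants:
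$$\log\mathbb Ee^{f(w)}=\sum_{k\ge1}\frac1{k!}\sum_{A_1,\dots,A_k}\mathrm{cum}(\phi_{A_1},\dots,\phi_{A_k}).$$
Each term depends on $x$ only through $A_1\cup\dots\cup A_k$.

The cumulant bound for dependency graphs [25, Chapter 9] states that such a cumulant has absolute value at most $2^{k-1}\prod_v\|\phi_{A_v}\|_\infty$ times the number of spanning trees of the intersection graph of $A_1,\dots,A_k$.

Fix a coordinate $i$, and root each tree at an index whose set contains $i$. There are at most $k$ choices of this index. Sum over the sets from the leaves, with weights $e^{|A_v|}$, using $|A|^c\le c!\,e^{|A|}$. A tree in which vertex $v$ has $c_v$ children contributes at most $16^{-k}\prod_vc_v!$.

The sum of $\prod_vc_v!$ over labeled trees with a given root counts labeled plane trees, so it is at most $(k-1)!\,4^{k-1}$. The $k$-th term of the expansion therefore has $\|\cdot\|_1$-norm at most $8^{k-1}16^{-k}$.

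This estimate also shows that the Taylor series of $\beta\mapsto\log\mathbb Ee^{\beta f}$ converges for $|\beta|<2$, which justifies the expansion. Summing over $k$ gives $\|\log p_t\|_1\le\frac18$ and $\|F^{\rm mask}\|_1\le\frac18+e\log S$.

**Markov chains in unknown order.** Let the chain have transition matrix $P$ and stationary law $\mu$. Then $F^{\rm mask}$ is the sum of $\log\mu(x_i)$ over revealed $i$, plus the sum of $\log\big(P^{j-i}(x_i,x_j)/\mu(x_j)\big)$ over consecutive revealed positions $i<j$.

The term for $(i,j)$, including the indicator that these positions are consecutive and revealed, depends only on $x_{i:j}$. It is $O(e^{-c(j-i)})$ for some $c=c(P)>0$. Each coordinate lies in at most $k$ intervals of size $k$, so the norm is bounded for any $\kappa<c$. Permuting the coordinates does not change the norm.

**Rapidly mixing spin systems.** Approximate tensorization with constant $C_0$ means that
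$$\mathrm{Ent}_{p_0}f\le C_0\sum_i\mathbb E_{p_0}\mathrm{Ent}_{p_0(\cdot\mid x_{-i})}f\qquad\text{for all }f\ge0.$$
By (7), this implies an LSI with $L=8SC_0$. For the stated Ising models, a dimension-free $C_0$ is proved in [24], and bounded degree gives $\|\log p_0\|_1=O(1)$.
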